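# Pre-Connecting Spare Capacity: Near-Complete Line Restoration with Polylogarithmically Many Cross-Connects per Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum cost line restoration design shares its spare channels among many failures. Its restoration routes must therefore be assembled after a failure, which can take a number of cross-connect operations per channel that is linear in the size of the network. We show that almost all of this work can be done in advance.

For every reserve network with $n$ nodes and $M$ spare channels, and every $0<\varepsilon\le 1/2$, one fixed pre-connection of the channels lets us restore a $1-\varepsilon$ fraction of the restorable traffic of any single failed span. The routes use an average of $O(\varepsilon^{-1}\log^3 n\log^2 M)$ new cross-connects each. The result needs no additional capacity and no assumption on the topology or the demands, but it allows routes to be long and to revisit nodes. For a $k$-edge-connected network with even degrees, we obtain all $k$ routes between any two nodes with an average of $O(\log n)$ cross-connects. We also show that $\Omega(\log n)$ can be necessary, even with one percent more capacity and one percent of the traffic left unrestored.

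## 1. Motivation

Planners want restoration to be both cheap and fast. Balakrishnan, Magnanti, Sokol and Wang [1] study line restoration because it acts more quickly and simply than path restoration, and they show how to compute minimum cost spare capacity for it. Their model guarantees that a restoration flow exists for each failure. It does not count the switching needed to set that flow up.

The two goals appear to conflict. A cheap design uses the same spare channel in the routes of many failures, and these routes continue from it in different directions. A switch can connect the channel in advance to only one continuation. Architectures that avoid intermediate switching therefore restrict the design, and may need more capacity.

This paper shows that the conflict is mild in every network. We (i) prove that any feasible design, including an optimal one, can be pre-connected so that a $1-\varepsilon$ fraction of each failure is restored with polylogarithmically many operations per channel on average, (ii) give bounds without the $\varepsilon$ loss that depend on the number of distinct connectivity values, and (iii) prove a logarithmic lower bound.

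The main idea is to fix the connections at the nodes in a partly random order. A flow then pays only for the first unfixed node of suitable connectivity on each of its paths, rather than for every node it crosses.

Section 2 describes the problem and earlier work, and Section 3 states the results. Section 4 gives the lower bound. Sections 5 and 6 develop the tools, and Section 7 presents the general procedure. The two longest proofs are in Appendix A.

## 2. Introduction and literature review

### 2.1. Terminology

Let $G=(N,E)$ be an undirected network with $n$ nodes. We call its edges *spans* and allow parallel spans. Span $e$ has an integer demand $d_e$ and $u_e$ spare *channels* of unit capacity. In the notation of [1], $u_e=by_e+\beta_e$, so we cover both the distinct and the integrated spare capacity systems.

The *reserve network* is the multigraph of spare channels. It has $M=\sum_e u_e$ edges, and we assume $n,M\ge2$. We also assume it is connected, since its components can be treated separately. It is *Eulerian* if all degrees are even, as in a distinct system with OC-12 or OC-48 facilities.

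Let $\lambda(s,t)$ be the maximum number of channel-disjoint paths between $s$ and $t$. When span $e=\{s,t\}$ fails, its spare channels fail with it. The traffic that can be restored is then

$$\lambda_e=\lambda(s,t)-u_e .$$

A design is feasible exactly when $\lambda_e\ge d_e$ for every protected span.

### 2.2. Problem description

A *pre-connection* is a matching, at each node, on the channel ends at that node. It is chosen once, before any failure.

A *route* is a walk that repeats no channel. It needs one *cross-connect* for each pair of consecutive channels whose ends are not matched to each other. We do not count the two access operations at its ends, which every scheme performs. A new cross-connect may break existing connections. This does no harm when the routes are channel-disjoint.

We seek one pre-connection under which every failure has many channel-disjoint routes with few cross-connects. Without pre-connection, each route on a ring needs $n-2$.

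### 2.3. Previous contributions

Grover and MacGregor [9] proposed pre-connecting the spare capacity of a mesh network to reduce its cross-connection workload. MacGregor, Grover and Ryhorchuk [14] treated this as an optimization problem. The p-cycles of Grover and Stamatelakis [10] and the pre-cross-connected trails of Chow, Chudak and Ffrench [6] remove intermediate switching by building the design from pre-connected structures. They perform well in experiments. Herzberg, Bye and Utano [11] instead impose hop limits. We know of no earlier worst-case polylogarithmic bound that applies to an arbitrary given design.

Chekuri et al. [4] give approximation algorithms for the cost of backup capacity. Conforti, Hassin and Ravi [7] reconstruct disjoint paths for any node pair from stored path systems. Those systems need not make compatible connections at the nodes.

A classical argument gives a partial answer to our problem. A $k$-edge-connected network contains $\lfloor k/2\rfloor$ disjoint spanning trees [15]. Pre-connecting their heavy paths [16] yields $\lfloor k/2\rfloor$ routes with $O(\log n)$ cross-connects each. This gives up half the connectivity and does not address unequal requirements.

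We use splitting theorems of Lovász [13] and of Chekuri and Korula [5], the latter extending Hind and Oellermann [12]. The general case of Lemma 5.1 is essentially the hypergraph splitting-off of Bérczi et al. [2]. We also use the cut tree of Gomory and Hu [8]. Our lower bound uses repeated substitution of the Petersen graph, as in Bondy and Simonovits [3].

## 3. Main results

**Theorem 3.1.** *For every reserve network and every $0<\varepsilon\le1/2$, there is a pre-connection under which*

*(i) every span $e$ has at least $(1-\varepsilon)\lambda_e$ channel-disjoint routes between its ends that avoid $e$; and*

*(ii) every pair $s,t$ has at least $(1-\varepsilon)\lambda(s,t)$ channel-disjoint routes.*

*In each of these route systems, the average number of cross-connects per route is $O(\varepsilon^{-1}\log^3n\log^2M)$. For an Eulerian network it is $O(\varepsilon^{-1}\log^3n\log M)$.*

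**Corollary 3.2.** *Given a feasible design and $0<\varepsilon\le1$, install $\lceil(1+\varepsilon)u_e\rceil$ channels on each span. Then one pre-connection restores every protected span in full, within the bounds of Theorem 3.1.*

**Proof.** Every $\lambda_e$ grows by a factor of at least $1+\varepsilon$. Apply the theorem with $\varepsilon/(1+\varepsilon)$, and keep the $d_e$ routes with the fewest cross-connects. ■

The next two results lose no traffic and add no capacity.

**Theorem 3.3.** *If $\lambda(s,t)$ takes $L$ distinct values, then statements (i) and (ii) of Theorem 3.1 hold with $\varepsilon=0$ and an average of $O(L\log^2n\log M)$ cross-connects per route. For an Eulerian network the average is $O(L\log^2n)$.*

**Theorem 3.4.** *Every $k$-edge-connected Eulerian reserve network has a pre-connection under which any two nodes are joined by $k$ channel-disjoint routes with $O(k\log n)$ cross-connects in total.*

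The proofs construct the pre-connections and the routes in expected time polynomial in $n$ and $M$.

## 4. A lower bound

The logarithm in Theorem 3.4 is necessary. For small $\varepsilon$, the bounds of Theorem 3.1 and Corollary 3.2 cannot be $o(\log n)$.

**Proposition 4.1.** *For all integers $q,D\ge1$ there is a feasible design on $9^q+1$ nodes whose reserve network is Eulerian and $6D$-edge-connected, and whose protected spans all have demand $6D$. Give each span at most $1.01$ times its channels and choose any pre-connection. Then, for some protected span, restoring 99 percent of the demand takes at least $qD/5$ cross-connects.*

**Proof.** See Appendix A.

## 5. Splitting nodes

### 5.1. Preserving connectivity

To *split* a node is to replace it by one or more *points* and distribute its channel ends among them. A node not yet split is *live*. We use two published results.

- **Lovász [13].** In an Eulerian multigraph, any node can be split into points of degree two without changing the edge-connectivity between any two other nodes.
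- **Chekuri and Korula [5].** In a graph with designated terminals, call paths *element-disjoint* if they share no edge and no nonterminal. For any edge joining two nonterminals, either deleting it or contracting it preserves the maximum number of element-disjoint paths between every pair of terminals.

**Lemma 5.1.** *The nodes can be split one at a time, in any order and without knowledge of the later order, so that any two live nodes $a,b$ remain joined by $\lambda(a,b)$ edge-disjoint paths and the final graph is a forest. For an Eulerian network we can instead make every point have degree two.*

**Proof.** The Eulerian case follows by repeated use of Lovász's theorem.

In general, imagine giving each channel end at a live node its own leaf, and call the resulting components *pieces*. Form the incidence graph of live nodes and pieces, with the live nodes as terminals. We maintain two properties:

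- every piece is a tree;
- any two live nodes $a,b$ have $\lambda(a,b)$ element-disjoint paths in the incidence graph.

Initially the pieces are single channels, and both properties hold.

To split $v$, delete it from the incidence graph and make its neighboring pieces a clique. A path through $v$ can use a clique edge instead. Apply the Chekuri–Korula theorem until no edge joins two nonterminals. The contractions partition the pieces at $v$ into groups.

For each group, take one end at $v$ from each of its pieces and join these ends at a new point. Give every other end at $v$ its own point. Each group becomes a tree. Up to parallel edges, the reduced graph is the new incidence graph, so both properties persist. Paths that share no piece give edge-disjoint paths in the network. ■

### 5.2. Jumpers

When we build paths for a pair $s,t$, we merge the points of $s$ back into one vertex, and do the same for $t$. We may also add *jumpers*, which are extra unit edges between two points of the same node. Jumpers stand for switching done after the failure. They belong to one route system and do not influence the splitting.

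We use two elementary facts.

**(F1)** If $j$ edge-disjoint simple paths pass through a node that is being split, then $j$ jumpers repair them.

**(F2)** If $a$ and $b$ each have $j$ edge-disjoint paths to $z$, then $a$ has $j$ edge-disjoint paths to $b$. Indeed, every $a$–$b$ cut separates one of them from $z$.

**Lemma 5.2.** *After all nodes have been split as in Lemma 5.1, there is a pre-connection with the following property. Any $j$ edge-disjoint $s$–$t$ paths that use $X$ jumpers yield $j$ channel-disjoint routes with at most $X+2(j+X)\log_2(M+1)$ cross-connects. If every point has degree two, the bound is $X$.*

**Proof.** Take the paths to be simple. Removing their jumpers leaves at most $j+X$ segments, and rejoining the segments takes at most $X$ cross-connects. If every point has degree two, match its two ends. The segments then need no cross-connects.

In the forest case, root each tree. At each point, call the channel to one largest child subtree *heavy* and the other child channels *light*. Match the parent channel with the heavy channel. Each segment is a path in a tree, so it contains at most $2\log_2(M+1)$ light channels. Every cross-connect within the segment occurs at the upper end of one of them. ■

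## 6. Splitting in random order

Applying (F1) at every node gives only a linear bound. The following lemma charges each path to at most one node at a time.

**Lemma 6.1.** *Let $K$ be a graph in which certain vertices, called anchors, are split one at a time while the other vertices stay unchanged. Let $\sigma$ and $z$ be two other vertices. Suppose that*

*(i) initially $K$ has $\kappa$ edge-disjoint $\sigma$–$z$ paths; and*

*(ii) at all times, every live anchor has $\kappa$ edge-disjoint paths to $z$ that use no jumpers.*

*Then we can maintain $\kappa$ edge-disjoint $\sigma$–$z$ paths by adding jumpers. Before each split we can name integers $a(w)\ge0$ for the live anchors, with $\sum_w a(w)\le\kappa$, such that splitting $w$ next requires at most $a(w)$ new jumpers.*

**Proof.** Take $\kappa$ edge-disjoint simple $\sigma$–$z$ paths, using the jumpers added so far. Let $a(w)$ be the number of paths whose first live anchor is $w$.

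Suppose $w$ is split next. Let $B$ consist of $z$ and the other live anchors. Truncate each path at its first vertex in $B$. Only $a(w)$ truncated paths pass through $w$, and we repair them by (F1).

Now consider any cut separating $\sigma$ from $z$. If it separates a live anchor from $z$, it has at least $\kappa$ edges by (ii). Otherwise it separates $\sigma$ from all of $B$, and each truncated path crosses it. Menger's theorem gives the required paths. ■

If the next node is drawn uniformly from $m$ candidates, the expected number of new jumpers is at most $\kappa/m$. A standard estimate turns this into a bound for all pairs at once.

**Lemma 6.2.** *Suppose $Y_i\in[0,1]$ has conditional expectation at most a constant $\mu_i$, given the past. If $\sum_i\mu_i\le\mu$, then $\Pr[\sum_iY_i>2\mu+3\ln n]\le n^{-3}$.*

**Proof.** Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_iY_i)\le\exp(2\mu)$. Apply Markov's inequality. ■

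**Proof of Theorem 3.4.** Fix a node $z$ and split the other nodes in uniformly random order. For each $s\ne z$, apply Lemma 6.1 with $\sigma=s$, $\kappa=k$ and anchors $N\setminus\{s,z\}$. Lemma 5.1 gives condition (ii).

Apply Lemma 6.2 to the jumper counts divided by $k$, with $\mu=1+\ln n$. With probability at least $1/2$, every $s$ uses $O(k\log n)$ jumpers. For a pair $s,t$, combine their jumpers and apply (F2). Splitting $z$ requires at most $k$ more. Lemma 5.2 completes the proof. ■

## 7. Solution procedure

With unequal connectivities, a node can serve as an anchor only for flows that are not too large. We therefore let a cut tree guide the order.

### 7.1. The splitting order

Let $T$ be a Gomory–Hu cut tree [8] of the reserve network. Deleting a tree edge $xz$ partitions $N$ into the sides of a minimum $x$–$z$ cut. We call these its $x$-*side* and $z$-*side*, and give the tree edge weight $\lambda(x,z)$. For any $s,t$, the value $\lambda(s,t)$ is the least weight on their tree path.

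Fix $0\le\eta\le1/16$. The *class* of a weight $r$ is $\lfloor\log_{1+\eta}r\rfloor$ if $\eta>0$, and is $r$ itself if $\eta=0$. In this section, $L$ is the number of classes that occur in $T$.

We define *regions* recursively, starting with $N$. Each region $R$ induces a subtree. Its *center* $z$ is a node whose removal leaves components of size at most $|R|/2$, and these components are its *children*. A chain of regions has at most $h=\lfloor\log_2n\rfloor+1$ members. A *portal* of $R$ is a node of $R$ with a tree neighbor outside $R$.

**Algorithm Summary**

Run Split($N$), making each split by Lemma 5.1. Then pre-connect by Lemma 5.2.

*Split($R$), with center $z$:*

1. Run Split on each child of $R$.
2. Let $Q$ be the set of tree neighbors of $z$ in $R$ that are not portals of $R$. While $Q$ contains live nodes, draw uniformly among those live $w\in Q$ for which $\lambda(w,z)$ has the lowest class, and split the node drawn.
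3. Split $z$, unless it is a portal of $R$.

We call steps 2 and 3 *stage* $R$. By induction, Split($R$) splits exactly the nodes of $R$ that are not its portals. Every outside tree neighbor of $R$ is the center of a larger region containing $R$, so it is live throughout stage $R$.

### 7.2. Linking a cut to the center

Fix a pair $s,t$. The *view* of $R$ is the current graph, with $s$ and $t$ treated as in Section 5.2, in which each component of $T-R$ is merged into one vertex called a *hub*. Splitting nodes outside $R$ does not change the view.

**Lemma 7.1.** *Let $z$ be the center of $R$, let $x$ be any tree neighbor of $z$, and let $W$ be the set of channels in the cut of $xz$. Let $J\subseteq W$ be chosen by the start of stage $R$.*

*We can add jumpers so that, after step 2, the view has at least $(1-4\eta)|J|$ edge-disjoint paths to $z$. Each starts with a channel of $J$ and then stays on the $z$-side. A draw from $m$ candidates requires at most $4|J|$ jumpers, and at most $4|J|/m$ in conditional expectation.*

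**Proof.** Let $r=|W|$. Do nothing until all nodes of $Q$ in classes below the class of $r$ have been split.

At that moment $x$ and $z$ are live, so they are joined by $r$ edge-disjoint paths. Each crosses $W$ exactly once. Thus the channels of $W$ extend to edge-disjoint paths to $z$ within the $z$-side. Moreover, every remaining $w\in Q$ has $\lambda(w,z)\ge r/(1+\eta)$.

Merge the $x$-side into a vertex $\sigma$. Take as anchors the remaining nodes of $Q$ on the $z$-side, other than $s$ and $t$. No other vertex of this graph changes during step 2.

*Case 1: $|J|\ge r/4$.* Apply Lemma 6.1 with $\kappa=\lceil r/(1+\eta)\rceil$. Merging vertices does not reduce connectivity, so condition (ii) follows from Lemma 5.1. The resulting simple paths start with all but $r-\kappa$ channels of $W$, and

$$r-\kappa\le\eta r\le4\eta|J|.$$

*Case 2: $|J|<r/4$.* Delete $W\setminus J$. A path from an anchor to $z$ that uses $W$ must use at least two of its channels. So every live anchor retains, at all times, at least

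$$\frac r{1+\eta}-\frac r2\ \ge\ \frac r4\ >\ |J|$$

edge-disjoint paths to $z$. Apply Lemma 6.1 with $\kappa=|J|$.

In both cases $\kappa\le4|J|$, which gives the bounds on jumpers. ■

Because of Case 2, both the loss and the work are proportional to $|J|$, even when $W$ is much larger.

### 7.3. Avoiding the failed span

Losing a small fraction of $\lambda(s,t)$ could mean losing all of $\lambda_e$. Call a span $e=\{s,t\}$ *dominant* if $u_e>\lambda(s,t)/2$. We treat these spans separately.

**Lemma 7.2.** *The ends of a dominant span are adjacent in $T$.*

**Proof.** Suppose their tree path has at least two edges. Choose an edge of weight $\lambda(s,t)$ on it and an adjacent path edge, of weight $r$. Deleting both leaves a middle component $Z$ containing neither $s$ nor $t$.

The cut around $Z$ separates the ends of the second tree edge, so it has at least $r$ channels. Each of these channels lies in one of the two tree cuts. The channels of $e$ lie in both tree cuts and do not meet $Z$. Hence $r\le\lambda(s,t)+r-2u_e$, contradicting dominance. ■

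Define a *task* for each pair $s,t$, with target $k=\lambda(s,t)$. Define a further task for each dominant span $e$, with target $k=\lambda_e$ and the restriction that its paths avoid $e$. There are at most $n^2$ tasks.

**Proposition 7.3.** *With probability at least $1/2$, after Split($N$) every task has at least $(1-8\eta h)k$ edge-disjoint paths that together use $O(kL\log^2n)$ jumpers.*

**Proof.** See Appendix A.

**Proof of Theorems 3.1 and 3.3.** For Theorem 3.1, take $\eta=\varepsilon/(16h)$. The tree weights lie between $1$ and $M$, so $L=O(\varepsilon^{-1}\log n\log M)$. Every task obtains at least $(1-\varepsilon/2)k$ paths. This covers all pairs and all dominant spans.

For any other span $e=\{s,t\}$, we have $\lambda(s,t)\le2\lambda_e$. Take the paths of the pair task and discard the at most $u_e$ paths that use $e$. The number remaining is at least

$$\lambda_e-\frac\varepsilon2\,\lambda(s,t)\ \ge\ (1-\varepsilon)\lambda_e .$$

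In every case at least $k/4$ paths remain, so Lemma 5.2 gives the stated averages. For Theorem 3.3, use the same argument with $\eta=\varepsilon=0$. ■

Every split and every path system in these proofs can be found by polynomially many maximum flow computations. We can count the jumpers and repeat a run that exceeds the bound. The expected number of runs is at most two.

## 8. Conclusions

Any line restoration design can be pre-connected so that nearly all of every single span failure is restored with polylogarithmic switching per channel. A planner can therefore choose capacity first, for example by the methods of [1], and choose the pre-connection afterward. For $k$ routes in a $k$-edge-connected Eulerian network, the worst-case average is $\Theta(\log n)$.

The general bounds are asymptotic. They do not improve on the trivial bound for networks as small as those tested in [1], and they do not control the physical length of the routes. We have not determined the best power of the logarithm in Theorem 3.1, or whether a polylogarithmic bound holds for all networks with $\varepsilon=0$.

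## A. Proofs

**Proof of Proposition 4.1.**

We define *blocks*, each with three outgoing spans. A block of order 0 is a single node. To form a block of order $i$, delete one vertex of the Petersen graph and keep its three edges as outgoing spans. Then replace each of the other nine vertices by a block of order $i-1$. The twelve spans between these sub-blocks are its *inner* spans.

Join the outgoing spans of a block of order $q$ to a root node, and put $2D$ channels on every span.

Every other node has three span-disjoint paths to the root. This follows by induction on the order: the Petersen graph is 3-connected, so the three paths leaving a sub-block can be continued through disjoint sets of the other sub-blocks, each of which is connected. By (F2), the reserve network is $6D$-edge-connected. It is also Eulerian.

Add a protected span from each other node to the root, with demand $6D$ and no spare channels. This design is feasible. Now allow up to $2.02D$ channels on each original span, and fix any pre-connection.

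Consider a block $A$ with sub-blocks $A_1,\dots,A_9$. Starting from an outgoing channel, enter $A$ and follow the pre-connection until it stops or leaves $A$. Call the resulting walk a *strand*, identifying a strand with its reverse. Distinct strands share no channel. Let $g_i$ be the number of outgoing channels whose strand meets $A_i$.

(1) Claim: some $i$ has $g_i\le1.01\cdot17D/3$.

Suppose a strand has $a\in\{1,2\}$ outgoing channels, meets $p$ sub-blocks and uses $\ell$ inner channels. Then $\ell\ge p-1$. If $a=2$ and $p=9$, then $\ell\ge9$, because the Petersen graph has no Hamilton circuit. In every case,

$$ap\le 4.5a+\ell .$$

Summing over the strands gives

$$\sum_i g_i\le1.01\,(4.5\cdot6D+24D)=1.01\cdot51D ,$$

which proves the claim.

(2) Claim: for this $i$, any system of at least $5.94D$ channel-disjoint routes from a node of $A_i$ to the root makes at least $D/5$ cross-connects in $A\setminus A_i$.

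Take the first channel by which a route leaves $A$. If the route makes no cross-connect in $A\setminus A_i$, then the strand of this channel retraces the route back to $A_i$. Thus at most $g_i$ routes make no such cross-connect. Finally, $5.94D-1.01\cdot17D/3>D/5$.

Start with the block of order $q$ and pass repeatedly to the sub-block given by Claim (1), until a single node remains. The $q$ sets $A\setminus A_i$ along this chain are disjoint. The protected span at the final node therefore needs at least $qD/5$ cross-connects. ■

**Proof of Proposition 7.3.**

Tasks with $k=0$ are trivial. First consider a pair task $s,t$, with $k=\lambda(s,t)$. Let $s_R$ and $t_R$ be the vertices that represent $s$ and $t$ in the view of $R$. Each is either the node itself or a hub. Let $g(R)\le h$ be the number of regions in the longest descending chain that starts at $R$.

(1) Claim: if $R$ contains $s$ or $t$, then after stage $R$ its view, with the jumpers specified below, has at least $(1-8\eta)^{g(R)}k$ edge-disjoint $s_R$–$t_R$ paths.

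We use induction over the regions. We always take paths to be simple and keep at most $k$ of them. Let $z$ be the center of $R$. We need two observations.

- If a child $R'$ contains the tree neighbor $x$ of $z$, then the view of $R'$ is the view of $R$ with the $z$-side of $xz$ merged into one hub. The view of $R'$ does not change between the end of stage $R'$ and the start of stage $R$.
- For any tree neighbor $x$ of $z$, the only node on the $x$-side that stage $R$ can split is $x$ itself.

*Case 1: $z$ lies on the tree path from $s$ to $t$.*

Suppose $s\ne z$. Let $x$ be the tree neighbor of $z$ toward $s$, and let $W$ be the cut of $xz$. At the start of the stage there are at least $(1-8\eta)^{g(R)-1}k$ edge-disjoint paths from $s_R$ that stay on the $x$-side until they end with a channel of $W$. To see this, we distinguish two possibilities.

- If $s\in R$, use the induction hypothesis for the child containing $s$. In that child's view, $t$ is represented by the merged $z$-side.
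- If $s\notin R$, let $o$ be the node of the hub $s_R$ that is adjacent to $R$ in $T$. Both $o$ and $z$ are live and lie on the tree path from $s$ to $t$. By Lemma 5.1 they are joined by $\lambda(o,z)\ge k$ edge-disjoint paths. Truncate these at $W$.

Let $J$ be the set of final channels of these paths, and apply Lemma 7.1. Repair the paths by (F1) if $x$ is split. After step 2, the vertex $s_R$ has at least $(1-8\eta)^{g(R)}k$ edge-disjoint paths to $z$.

Do the same for $t$ if $t\ne z$. The two systems may share channels, but (F2) gives the required number of $s_R$–$t_R$ paths. If $z\in\{s,t\}$, the single system already suffices. Repair the paths by (F1) if $z$ is split.

*Case 2: $z$ does not lie on the tree path.*

Now $s$ and $t$ lie on the $x$-side of the same tree edge $xz$. The child $R'$ containing $x$ contains $R\cap\{s,t\}$. Take the $j$ paths that induction provides in its view.

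Each path visits the merged $z$-side at most once, using two channels of the cut. Let $J$ be the set of these channels, so that $|J|\le2j$. Lemma 7.1 links all but at most $8\eta j$ of them to $z$.

Discard each path that uses an unlinked channel. On each other path, replace its visit to the merged side, if any, by its two links through $z$. The links are edge-disjoint and stay on the $z$-side, so at least $(1-8\eta)j$ edge-disjoint paths remain. Use (F1) at $x$ and at $z$ if they are split. This proves Claim (1).

(2) Claim: for the task of a dominant span $e=\{s,t\}$, the same bound holds with $k=\lambda_e$ and with paths avoiding $e$, in every region containing both $s$ and $t$.

By Lemma 7.2, $st$ is a tree edge. The smallest region containing both ends therefore has one of them, say $t$, as its center. Both ends are live at the start of that stage.

They are joined by $\lambda(s,t)$ edge-disjoint paths, each crossing the cut $W$ of $st$ exactly once. Keep the $\lambda_e$ paths that avoid $e$ and truncate them at $W$. Apply Lemma 7.1 with $J$ equal to $W$ without the channels of $e$. The links cross $W$ only in $J$, so they also avoid $e$.

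Every larger region falls under Case 2 above. There $e$ lies entirely on the $x$-side, and the new links cannot use it. This proves Claim (2).

The view of $N$ has no hubs. Claims (1) and (2) thus give every task at least $(1-8\eta)^hk\ge(1-8\eta h)k$ paths.

(3) Claim: with probability at least $1/2$, every task uses $O(kL\log^2n)$ jumpers.

A task takes part in at most $2h$ stages. In each, its direct uses of (F1) add at most $3k$ jumpers. The sets $J$ that it uses in one stage have total size at most $2k$. By Lemma 7.1, a draw from $m$ candidates adds at most $8k$ further jumpers, and at most $8k/m$ in conditional expectation.

The numbers of candidates are fixed in advance. The sum of their reciprocals over one stage is at most $L(1+\ln n)$. Apply Lemma 6.2 to the jumper counts divided by $8k$, with $\mu=2hL(1+\ln n)$. Except with probability $n^{-3}$, the task uses at most

$$6hk+8k(2\mu+3\ln n)=O(kL\log^2n)$$

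jumpers. A union bound over at most $n^2$ tasks completes the proof. ■
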